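# The largest eigenvalues of a renormalized sample correlation matrix without moment conditions: a sharp Tracy–Widom to Gumbel transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalues of the Pearson correlation matrix of $p$ independent variables observed $n$ times, for all $p\ge n^{1+\epsilon}$. The marginal laws may differ, depend on $n$, and have no moments. A single statistic $\tau_n$, the average sample kurtosis multiplied by $2n^{-1}\log n$, decides the behavior of the edge. For $\tau_n$ below 1, the top eigenvalues follow the Tracy–Widom law after an explicit data-driven centering. For $\tau_n$ above 1, they form a Poisson process and the largest is Gumbel. We obtain an independence test that needs no moment assumption, and an exact allele count threshold for Tracy–Widom behavior in a neutral model of genetic data.

## 1. Introduction

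Let $\mathbf Y$ be a $p\times n$ data matrix with rows $\tilde y_1,\dots,\tilde y_p\in\mathbb R^n$, and put
$$N=n-1,\qquad \Phi=I_n-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad r_k=\Phi\tilde y_k/\|\Phi\tilde y_k\|.$$
The sample correlation matrix is $R_n=(r_k^\top r_l)_{k,l\le p}$. For $p\gg n$, Jiang, Zhu and Li (2025) introduced the renormalization
$$B_n=\sqrt{N/p}\,\sum_{k=1}^p\big(r_kr_k^\top-\Phi/N\big).$$
Its eigenvalues on $\mathbf 1^\perp$, in decreasing order, are $\lambda_j=\sqrt{N/p}\,\lambda_j(R_n)-\sqrt{p/N}$.

Suppose first that the entries are i.i.d. and $p/n\to c\in(0,\infty)$. Jiang (2004) found the limit of $\lambda_1(R_n)$ under a fourth moment. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) proved the Tracy–Widom law for light tails. Li, Lin, Liu, Xie and Zhao (2026) described the first-order phase transitions for heavy tails with finite variance. For $p\asymp n^t$ with $t>1$, Jiang, Zhu and Li (2025) showed that $\lambda_1\to2$ almost surely when the entries have $2t+2$ moments. This condition grows with the dimension, and the result does not describe fluctuations.

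Correlations are used because the marginals are unknown and unequal, so one would like to know what happens for arbitrary marginals. The question is concrete in genetics. There $B_n$ is a standardized relationship matrix, rare variants give extremely skewed rows, and Patterson, Price and Reich (2006) proposed a Tracy–Widom test for population structure.

This paper answers the question in terms of
$$\theta_n=\frac1p\sum_{k=1}^p\|r_k\|_4^4\in[1/n,1],\qquad \tau_n=2\theta_n\log n .$$
Here $n\theta_n$ is the average sample kurtosis. The covariance of $B_n$ is nearly that of $\sqrt{1-\theta_n}\,W+\sqrt{\theta_n}\operatorname{diag}(g)$, where $W$ is a GOE matrix and $g$ is a standard Gaussian vector. The largest diagonal entry is about $\sqrt{\tau_n}$. As in Baik, Ben Arous and Péché (2005), it should create an outlier when it exceeds 1. We prove that this is the only obstruction to Tracy–Widom statistics. For related models with a random diagonal, see Johansson (2007), Lee and Schnelli (2015), and Campbell, Luh and O'Rourke (2026).

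The Tracy–Widom half is the difficult one. Rows dominated by a few entries contribute a sparse random matrix whose degree may be any small power of $n$. Even with independent entries, such a matrix has a randomly shifted edge, and identifying the shift was the central task in Huang, Landon and Yau (2020), He and Knowles (2021), and Huang and Yau (2022). Here the entries are dependent, and the diagonal has norm of order one.

Our proof never identifies the shift. We estimate only the imaginary part of a self-consistent equation, and recover square-root behavior from a gradient bound for harmonic functions. We then compare translation-invariant observables, for which the shift cancels. The gain from taking imaginary parts was used by He and Knowles (2021). The recursive moment estimates follow Lee and Schnelli (2018) and He, Knowles and Rosenthal (2018). Smoothed eigenvalues were used by Landon, Lopatto and Marcinek (2020).

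Section 2 states the results, Section 3 applies them to testing, and Section 4 contains the proofs.

## 2. Main Results

### 2.1. Preliminaries

Fix $\epsilon\in(0,1)$.

**Assumption 2.1.** The rows of $\mathbf Y$ are independent. Each row is exchangeable and almost surely not constant.

**Assumption 2.2.** $n\to\infty$ and $p\ge n^{1+\epsilon}$.

Assumption 2.1 holds for an i.i.d. sample from any population with independent coordinates, once constant rows are discarded. No upper bound on $p$ is imposed.

A GOE matrix of size $n$ has entry variances $(1+\delta_{ij})/n$. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ points, that is, the limit in law of its top eigenvalues under $x\mapsto n^{2/3}(x-2)$. Thus $\mathfrak a_1$ has the Tracy–Widom law. Let $\mathfrak p_1>\mathfrak p_2>\cdots$ be the points of a Poisson process with intensity $e^{-x}dx$. Thus $\mathfrak p_1$ is standard Gumbel.

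### 2.2. The largest eigenvalue of $B_n$

Let $h(x)=2$ for $x\le1$ and $h(x)=x+1/x$ for $x\ge1$.

**Theorem 2.3.** Under Assumptions 2.1 and 2.2, $\lambda_1-h(\sqrt{\tau_n})\to0$ in probability. In particular, $\lambda_1\to2$ in probability if and only if $(\tau_n-1)_+\to0$ in probability.

### 2.3. Fluctuations of the largest eigenvalues

The next theorem is the main result. Fix $0<\delta\le\epsilon/20$ and set
$$K=\lfloor n^\delta\rfloor,\qquad \widehat E_n=(4\lambda_K-\lambda_{8K})/3 .$$

**Theorem 2.4.** Under Assumptions 2.1 and 2.2, suppose $\mathbb P(\tau_n\le1-\epsilon)\to1$. Then, for every fixed $k$,
$$n^{2/3}\big(\lambda_j-\widehat E_n\big)_{j\le k}\xrightarrow{d}(\mathfrak a_j)_{j\le k}.$$
In particular, the gaps $n^{2/3}(\lambda_j-\lambda_{j+1})$ converge jointly to the Airy$_1$ gaps.

For the other side of the threshold, put
$$h_n(x)=x+\frac{1-\theta_n}{x}+\frac{\theta_n(1-\theta_n)}{x^3},\qquad b_n=\sqrt{\tau_n}\Big(1-\frac{\log(4\pi\log n)}{4\log n}\Big),\qquad d_n=\frac{2\log n}{\tau_n^{1/2}-\tau_n^{-1/2}}.$$

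**Theorem 2.5.** Under Assumptions 2.1 and 2.2, suppose $\mathbb P(\tau_n\ge1+\epsilon)\to1$. Then, for every fixed $k$,
$$d_n\big(\lambda_j-h_n(b_n)\big)_{j\le k}\xrightarrow{d}(\mathfrak p_j)_{j\le k}.$$

**Remark 1.** The statistic $\widehat E_n$ extrapolates the edge from the square-root shape of the density. As for sparse and deformed Wigner matrices, one should not expect a deterministic centering at this generality, and we do not give one. We also do not treat fluctuations in the window $\tau_n\to1$.

**Corollary 2.6.** Let $y_{ki}=\mu_k+s_kx_{ki}$, where $s_k>0$ and the $x_{ki}$ are i.i.d. copies of a nondegenerate variable $x$ with $\mathbb E\,x^2\log(2+|x|)<\infty$. Condition each row to be nonconstant. Then $\tau_n\to0$ in probability. Hence, under Assumption 2.2, $\lambda_1\to2$ in probability and Theorem 2.4 applies.

*Proof.* For a row $\mathbf x$ we have $\|\Phi\mathbf x\|_4\le2\|\mathbf x\|_4$. Outside an event of probability $e^{-cn}$, we also have $\|\Phi\mathbf x\|^2\ge\frac12\sum_{i\le n/2}(x_{2i}-x_{2i-1})^2\ge cn$. So
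$$\mathbb E\tau_n\le C\,\mathbb E\big[n\log n\,\min(1,x^4/n^2)\big]+o(1).$$
The integrand tends to zero and is at most $Cx^2\log(2+|x|)$. Dominated convergence applies. ∎

**Remark 2.** One condition, barely stronger than finite variance, therefore serves for every $p\ge n^{1+\epsilon}$. This is special to ultrahigh dimension. When $p\asymp n$, some laws satisfying it have $\lambda_1(R_n)\to\infty$ (Li et al., 2026, Theorem 1.3).

## 3. Application to hypothesis tests

Consider the hypothesis $H_0$ that the $p$ coordinates are independent. Compute $\tau_n$ and proceed as follows.

- If $\tau_n\le1$, reject when $n^{2/3}(\lambda_1-\widehat E_n)$ exceeds the upper $\alpha$-quantile of $\mathfrak a_1$.
- If $\tau_n>1$, reject when $d_n(\lambda_1-h_n(b_n))$ exceeds the upper $\alpha$-quantile of $\mathfrak p_1$.

Theorems 2.4 and 2.5 are proved conditionally on the unordered values in each row, and these determine $\tau_n$. This gives the following.

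**Theorem 3.1.** Under $H_0$ and Assumption 2.2, the size of the test tends to $\alpha$ whenever $\mathbb P(|\tau_n-1|\ge\epsilon)\to1$.

In the first case one can avoid choosing $K$ by using $n^{2/3}(\lambda_1-\lambda_2)$, in the spirit of Onatski (2009).

The critical scale $\theta_n\asymp1/\log n$ arises naturally. Consider $p$ unlinked binary markers on $n$ haploid individuals with no population structure. Each row is the indicator of a uniformly random set of size $j$. Under the neutral frequency spectrum (Fu, 1995), $j$ has probability proportional to $1/j$. Retaining markers with minor allele count at least a fixed $j_0$ restricts this law to $j_0\le j\le n-j_0$.

**Corollary 3.2.** In this model, under Assumption 2.2, $\tau_n\to2\sum_{j\ge j_0}j^{-2}$ in probability. Consequently:

| Markers removed | Limit of $\tau_n$ | Limit of $\lambda_1$ | Limit law |
|---|---|---|---|
| none | $\pi^2/3$ | $\pi/\sqrt3+\sqrt3/\pi\approx2.365$ | Gumbel |
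| singletons | $\pi^2/3-2\approx1.29$ | $\approx2.016$ | Gumbel |
| singletons and doubletons | $\pi^2/3-5/2\approx0.79$ | $2$ | Tracy–Widom |

The edge is Tracy–Widom exactly when $j_0\ge3$.

*Proof.* A row with $j$ ones has $\|r\|_4^4=1/j+1/(n-j)-3/n$. Hence $\mathbb E\theta_n\sim(\log n)^{-1}\sum_{j\ge j_0}j^{-2}$, while $\operatorname{Var}\theta_n\le1/p$. ∎

## 4. Proofs

### 4.1. Notations

We condition on the unordered values in each row. Then $\theta_n$ is deterministic, and the $r_k$ are independent uniform permutations of fixed unit vectors orthogonal to $\mathbf 1$. It suffices to treat every sequence of such arrays, because convergence along every sequence is uniform. We write $\langle x\rangle=n^{-1}\sum_ix_i$ and $q=n^{\epsilon/2}$.

**Moments.** Let $r$ be a uniform permutation of a unit vector $a\perp\mathbf 1$. Then $\mathbb Err^\top=\Phi/N$. A mixed moment of $s$ distinct coordinates equals $(n-s)!/n!$ times a polynomial in the power sums of $a$. These power sums lie in $[-1,1]$, so the moment is $O(n^{-s})$. Therefore
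$$\sum_{i_1,\dots,i_s}|\mathbb E\,r_{i_1}\cdots r_{i_s}|\le C_s.\tag{1}$$
With $\vartheta=\|a\|_4^4$, the sums over distinct indices of $a_i^2a_j^2$, $a_i^3a_j$, $a_i^2a_ja_k$ and $a_ia_ja_ka_l$ are $1-\vartheta$, $-\vartheta$, $2\vartheta-1$ and $3-6\vartheta$.

**A class of matrices.** For an independent GOE matrix $W$ and standard Gaussian vector $g$, let
$$\Gamma(\sigma,\theta)=\Phi\big(\sqrt\sigma\,W+\sqrt\theta\operatorname{diag}(\Phi g)\big)\Phi .$$
We consider finite sums of independent matrices
$$H=\sum_k\Delta_k+\Gamma(\sigma_0,\theta_0),\qquad \Delta_k=w_k(r_kr_k^\top-\Phi/N),\qquad 0\le w_k\le1/q,\tag{2}$$
with parameters
$$\theta=\theta_0+\frac1N\sum_kw_k^2\|r_k\|_4^4,\qquad \sigma=\sigma_0+\frac1N\sum_kw_k^2\big(1-\|r_k\|_4^4\big).$$
The matrix $B_n$ has this form, with $\theta=\theta_n$ and $\sigma=1-\theta_n$.

The *pattern* $\pi$ of a tuple of indices records which of them coincide, and $|\pi|$ is the number of distinct ones. By the moment bounds above, the joint cumulants of the entries of $H$ satisfy, for $s\ge2$,
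$$\kappa(i_1j_1,\dots,i_sj_s)=c_\pi n^{1-|\pi|},\qquad |c_\pi|\le C_s(\sigma+\theta)q^{2-s}.\tag{3}$$
For $s=2$, direct computation for both kinds of summands gives the following values, up to $O((\sigma+\theta)/n)$.

| $\pi$ | $ii,ii$ | $ij,ij$ | $ii,jj$ | $ii,ij$ | $ij,ik$ | $ii,jk$ | $ij,kl$ |
|---|---|---|---|---|---|---|---|
| $c_\pi$ | $\theta$ | $\sigma$ | $-\theta$ | $-\theta$ | $\theta-\sigma$ | $2\theta$ | $2\sigma-4\theta$ |

**Cumulant expansion** (Khorunzhy, Khoruzhenko and Pastur, 1996). Let $\partial_A$ denote the derivative in the direction $A$, and $\partial_{kl}$ the derivative in the direction $(e_ke_l^\top+e_le_k^\top)/2$. For smooth $f$,
$$\mathbb E[H_{ij}f(H)]=\sum_{s=1}^J\frac1{s!}\sum_{\alpha_1,\dots,\alpha_s\in[n]^2}\kappa(ij,\alpha_1,\dots,\alpha_s)\,\mathbb E\,\partial_{\alpha_1}\cdots\partial_{\alpha_s}f(H)+\mathcal R,\tag{4}$$
$$|\mathcal R|\le C_J\sum_kw_k^{J+2}\sup_{0\le u\le1}\max\mathbb E\big|\partial_{A_1}\cdots\partial_{A_{J+1}}f(H^{k,u})\big|.\tag{5}$$
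Here $H^{k,u}=H-(1-u)\Delta_k$. The maximum is over directions $A_j=rr^\top-\Phi/N$, where each $r$ is $r_k$ or one of finitely many independent copies of it.

To see this, treat one summand at a time. The formula is exact for the Gaussian summand. For $\Delta_k$, it is exact for the Taylor polynomial of $f$ of degree $J$ at $H^{k,0}$. Writing cumulants as combinations of moments of independent copies and applying Taylor's theorem gives (5). The same formula holds when $H_{ij}$ is replaced by a partial sum of (2), with the cumulants of that sum.

### 4.2. Proof of Theorems 2.3 and 2.5

Here $\theta=\theta_n$, $\sigma=1-\theta_n$, and all matrices act on $\mathbf 1^\perp$.

**Step 1. Reduction to a Gaussian matrix.** We interpolate a soft maximum, as in Chatterjee (2005). See Brailovskaya and van Handel (2024) for a general universality principle for such sums.

Let $H^{[j]}$ be the additive action of $H$ on the $j$th exterior power. With $\beta=\log^3n$, put
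$$\Sigma_j(H)=\beta^{-1}\log\operatorname{tr}\exp(\beta H^{[j]}).$$
This is within $j/\log^2n$ of the sum of the $j$ largest eigenvalues of $H$.

For a unit vector $r$, the operator $(rr^\top)^{[j]}$ is an orthogonal projection. Let $P_a$ be projections and let $s_a\ge0$ sum to one. Hölder's inequality and Jensen's inequality $\operatorname{tr}(Pe^{sA}P)^{1/s}\le\operatorname{tr}Pe^A$ give
$$\Big|\operatorname{tr}\prod_aP_ae^{s_aA}\Big|\le\max_a\operatorname{tr}P_ae^A .$$
Put $\nu_j(r)=\partial_{rr^\top}\Sigma_j\in[0,1]$. By Duhamel's formula, a derivative of $\Sigma_j$ of order $s\le3$ in directions $rr^\top$ is at most $C\beta^{s-1}\max_r\nu_j(r)$. The direction $\Phi/N$ only shifts $\Sigma_j$, at rate $j/N$. If $r$ is independent of $H$, then $\mathbb E\nu_j(r)=j/N$. By the bound for $s=2$, adding $u\Delta_k$ with $0\le u\le1$ changes $\nu_j(r_k)$ by a factor at most $e^{C\beta/q}\le2$.

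Let $\mathcal F$ be a function of finitely many $\Sigma_j$, with its first three derivatives bounded by a power of $\log n$. Let $\Gamma_*$ be centered Gaussian with the covariance of $B_n$, and let $H_u=\sqrt uB_n+\sqrt{1-u}\,\Gamma_*$. With independent copies $\Delta_k'$,
$$\frac d{du}\mathbb E\mathcal F(H_u)=\frac12\sum_k\mathbb E\big[u^{-1/2}\partial_{\Delta_k}\mathcal F(H_u)-\partial^2_{\Delta'_k}\mathcal F(H_u)\big].$$
Expand both terms around $H_u-\sqrt u\Delta_k$. The leading terms cancel, and the rest is at most $p(N/p)^{3/2}n^{-1}\log^Cn=o(1)$. So limit laws at scales $c/\log n$ or larger agree for $B_n$ and $\Gamma_*$.

For symmetric $A$ with $A\mathbf 1=0$ and $\operatorname{tr}A=0$, inclusion–exclusion over patterns gives
$$\operatorname{Var}\operatorname{tr}(AB_n)=2\sigma'n^{-1}\operatorname{tr}A^2+\theta'\textstyle\sum_iA_{ii}^2,$$
where $\sigma'-\sigma$ and $\theta'-\theta$ are $O(1/n)$. For $\Gamma=\Gamma(\sigma,\theta)$ the same formula holds with $\sigma,\theta$. Thus $\Gamma_*$ and $\Gamma$ have the same law after we add to each an independent matrix $\Gamma(O(1/n),O(1/n))$ and remove the traces. Since $\operatorname{tr}B_n=0$, these changes have norm $O_P(n^{-1/3})$. It suffices to study $\Gamma$.

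**Step 2. An upper bound.** Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A=\sqrt\theta\,\Phi\operatorname{diag}(\Phi g)\Phi$. They interlace the numbers $\sqrt\theta(g_i-\langle g\rangle)$. Testing on the vectors $\Phi e_i$ of the largest $g_i$ gives the matching lower bound, so for fixed $j$ and $s$,
$$a_j=\sqrt\theta\,g_{(j)}+O_P(n^{-1/3}),\qquad n^{-1}\textstyle\sum_ia_i^s=\theta^{s/2}\,\mathbb Eg_1^s+O_P(n^{-1/3}),\tag{6}$$
where $g_{(1)}\ge g_{(2)}\ge\cdots$. Condition on $g$ and work in an eigenbasis of $A$.

The Sudakov–Fernique inequality for processes with equal means (Chatterjee, 2005) bounds $\mathbb E\lambda_1(\Gamma)$ by $\mathbb E\max_{\|u\|=1}(u^\top Au+2\sqrt{\sigma/n}\,u^\top g')$, with $g'$ standard Gaussian. Completing the square and using Gaussian concentration, we get, for $x>a_1$,
$$\lambda_1(\Gamma)\le x+\frac\sigma n\sum_j\frac1{x-a_j}+o_P(1).\tag{7}$$

Suppose $\limsup\tau_n\le1$. Taking $x=1+c$ with $c$ arbitrarily small gives $\lambda_1(\Gamma)\le2+o_P(1)$. Testing on the top eigenvector of the GOE part gives the reverse inequality.

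**Step 3. Outliers.** Suppose $\tau_n\ge1+\epsilon$. Put $x_0=\sqrt{\tau_n}$, fix a small $c>0$, and let $I=\{j:a_j>(1-3c)x_0\}$. With probability tending to one, $|I|\le n^{6c}$. Expanding to fourth order and using (6), uniformly in $x\ge(1-2c)x_0$,
$$\zeta_I(x):=x+\frac\sigma n\sum_{j\notin I}\frac1{x-a_j}=h_n(x)+O_P(\log^{-2}n).\tag{8}$$
On this range $h_n'$ is bounded below by a positive constant.

Let $\Gamma^I$ be the minor with the indices in $I$ removed. By (7) applied to $\Gamma^I$, its spectrum lies below $E_0=h_n((1-c)x_0)$, at a distance bounded away from zero. For $E_0\le E\le3x_0$, put $\omega_I(E)=E+\sigma n^{-1}\operatorname{tr}(\Gamma^I-E)^{-1}$. Schur's formula and concentration of Gaussian quadratic forms give, uniformly in $E$ and $j\notin I$,
$$1/(\Gamma^I-E)^{-1}_{jj}=a_j-\omega_I(E)+O_P(n^{-1/3}).$$
The resolvent entries are bounded, so $E=\zeta_I(\omega_I(E))+O_P(n^{-1/3})$. We have $\omega_I(3x_0)\ge x_0$. By (8) and continuity, $\omega_I$ cannot reach $(1-2c)x_0$ on $[E_0,3x_0]$. Thus $E=h_n(\omega_I(E))+O_P(\log^{-2}n)$ on this interval.

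The number of eigenvalues of $\Gamma$ above $E$ equals the number of positive eigenvalues of the Schur complement of $\Gamma^I-E$ in $\Gamma-E$. For $c<1/36$, the same concentration shows that this complement is $\operatorname{diag}(a_j)_{j\in I}-\omega_I(E)+O_P(n^{-1/3})$ in norm. Hence, for fixed $j$,
$$\lambda_j(\Gamma)=h_n(a_j)+O_P(\log^{-2}n).$$

By (6) and the Poisson limit for Gaussian extremes, $2x_0^{-1}\log n\,(a_j-b_n)\to\mathfrak p_j$ jointly in law. Near $b_n$ we have $h_n'=1-1/\tau_n+o(1)$. This proves Theorem 2.5.

In this regime $h_n(b_n)-h(x_0)\to0$ and $d_n\to\infty$. Theorem 2.3 follows by combining this with Step 2 along subsequences. ∎

### 4.3. Proof of Theorem 2.4

Call a sequence of matrices (2) *admissible* if $\sigma\to1$ and $2\theta\log n\le1-\epsilon$. A statement proved for all admissible sequences holds uniformly over any family in which $\sigma\to1$ uniformly. One such family is $\{H^{k,u}\}$.

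For admissible $H$, let $\lambda_j$ denote its eigenvalues. For $z=E+i\eta$, write
$$G=(H-z)^{-1},\qquad m=\tfrac1n\operatorname{tr}G,\qquad \omega=z+\sigma m,\qquad V_i=H_{ii},\qquad M_i=(V_i-\omega)^{-1}.$$
Here $G$ acts on $\mathbb R^n$, so $G\mathbf 1=-\mathbf 1/z$. Let $s(z)$ be the Stieltjes transform of the semicircle law.

**Step 1. Cutting off the diagonal.** The event $\max_i|V_i|>1$ may have only polynomially small probability, so we reweight the measure. Let
$$v=1-\epsilon/10,\qquad n_0=2\lceil\log^2n\rceil,\qquad \chi=\exp\Big(-\sum_i(V_i/v)^{n_0}\Big),\qquad \widetilde{\mathbb E}X=\mathbb E[\chi X].$$
Bernstein's inequality gives
$$\mathbb P\big(|V_i|>1-\epsilon/5\big)\le2\exp\Big(-\frac{(1-\epsilon/5)^2}{2\theta+C/q}\Big)\le n^{-1-c}.$$
Hence $\mathbb E\chi\to1$. This is where the sharp constant enters.

An event holds *with overwhelming probability* (w.o.p.) if its complement has $\widetilde{\mathbb E}$-measure $O(n^{-D})$ for every $D$. Its ordinary probability then tends to one. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\gamma Y$ w.o.p. for every $\gamma>0$. W.o.p.,
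$$\textstyle\sum_i(V_i/v)^{n_0}\le\log^2n,\qquad \max_i|V_i|\le v+o(1),\qquad \langle|V|\rangle=o(1),\qquad \|H\|\le\log n.\tag{9}$$
The first two bounds follow from the definition of $\chi$. The third follows from Bernstein's inequality for the $2^n$ sums $\sum_i\pm V_i$, each of variance $O(n/\log n)$. The fourth follows from the matrix Bernstein inequality (Tropp, 2012) and Gaussian tail bounds.

A derivative of $\chi$ that involves $V_k$ is $O_\prec(\chi u_k)$, where $u_k=(V_k/v)^{n_0}+1/n$ and $\langle u\rangle\prec1/n$. So *differentiating $\chi$ gains a factor $1/n$ when all indices are averaged*.

Derivatives of $\chi$ are always $O(n\chi^{1/2})$. All other integrands below are polynomially bounded in $n$ and $\|H\|$, and the moments of $\|H\|$ are polynomially bounded in $n$. Exceptional events are therefore negligible in expectations, by Cauchy–Schwarz.

**Step 2. Remainders in the cumulant expansion.** Call $f$ *tame* if its derivatives of order $j$ of the type in (5) are $O_\prec(n^Cq^{j/2})$, with $C$ independent of $j$. Products of tame functions are tame. Since $\sum_kw_k^2\le2n$, the remainder (5) for $\chi f$ is then $O(n^{-D})$ for large $J$, whatever the number of summands.

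To verify tameness, suppose that $\eta\ge1/n$ and that $\max_{i,j}|G_{ij}|\prec\Xi$ for all admissible matrices, where $1\le\Xi\le q^{1/2}$. Let $x,y$ be coordinate vectors or vectors $r$ from (5). At $u=0$ they are independent of $G$, so (1) and Markov's inequality give $x^\top Gy\prec\Xi$. Factors $\Phi/N$ are harmless, because for $j\ge1$,
$$|x^\top G(\Phi G/N)^jy|\le(N\eta)^{-j}\big(\operatorname{Im}x^\top Gx\cdot\operatorname{Im}y^\top Gy\big)^{1/2}.$$
Since $w_k\Xi\le q^{-1/2}$, the resolvent expansion extends the bound to all $u$. The change of weight is allowed because $\chi(H^{k,u})\le2\chi(H^{k,0})^{1/2}$.

It follows that $\partial_{A_1}\cdots\partial_{A_j}G_{ab}\prec\Xi^{j+1}$. When $\Xi=1$, the same bounds give
$$\partial_{A_1}\cdots\partial_{A_j}m\prec(n\eta)^{-1},\qquad \operatorname{tr}(GA_1\cdots GA_j)\prec1.\tag{10}$$
Note also that $\sum_i|\partial_{A_1}V_i|\le2$.

**Step 3. Local estimates.** The next three lemmas hold for every admissible $H$.

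**Lemma 4.1.** For every $\gamma>0$, w.o.p., uniformly in $|E|\le\log n$ and $n^{-1+\gamma}\le\eta\le10$,
$$\max_{i,j}|G_{ij}|+\max_i|M_i|\le C,\qquad \omega=z+s(z)+o(1).$$
Consequently all unit eigenvectors have entries $O_\prec(n^{-1/2})$, and $\operatorname{Im}G_{ij}\prec\operatorname{Im}m$.

On $\mathcal D=\{1\le E\le\log n,\ n^{-3/4}\le\eta\le1\}$, put
$$\rho=\operatorname{Im}\omega+(n\eta)^{-1},\qquad \Psi^2=\rho/(n\eta)\ge1/n.$$
A *monomial* is an expression $\langle M\rangle^{-e}\operatorname{Av}\prod M_a\prod G_{ab}$ with an integer $e\ge0$. Here $\operatorname{Av}$ averages each of finitely many formal indices over $[n]$.

We write $U\equiv U'$ if the following holds. For every real tame $F$ and all $\gamma,D>0$, there is $J$ such that, for large $n$ and uniformly on $\mathcal D$,
$$\big|\widetilde{\mathbb E}[F\operatorname{Im}(U-U')]\big|\le n^\gamma\,\widetilde{\mathbb E}\big[\Psi^2|F|+\rho|\nabla F|\big]+n^{-D}.\tag{11}$$
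Here $|\nabla F|$ is the maximum of $|\partial_{\alpha_1}\cdots\partial_{\alpha_s}F|$ over all entries $\alpha_1,\dots,\alpha_s$ and $1\le s\le J$.

**Lemma 4.2.** For every monomial $T$ there is a polynomial $Q_T$ in $\langle M\rangle^{-1},\langle M\rangle,\langle M^2\rangle,\dots$ such that $T\equiv Q_T$. It has bounded degree and boundedly many variables. Its coefficients are real, bounded, deterministic and independent of $z$. The coefficients of $Q_m-\langle M\rangle$ are $O(1/q)$.

For fixed $V$ we regard $Q_T$ as a function of $\omega$. Fix $v_1\in(v,1)$. By (9), w.o.p. $Q_T$ is analytic on $v_1\le|\omega|\le2\log n$ and real on the real axis.

**Lemma 4.3.** For every $\gamma>0$, the following hold w.o.p. We have $\lambda_1=2+o(1)$. For $0\le x\le1$ and $n^{-2/3+\gamma}\le\eta\le10$,
$$\operatorname{Im}m(\lambda_1-x+i\eta)\asymp\sqrt{x+\eta},\qquad \operatorname{Im}m(\lambda_1+x+i\eta)\asymp\eta/\sqrt{x+\eta}.\tag{12}$$
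There is a random real $\omega_*=1+o(1)$ such that, for $\eta\ge n^{-2/3+\gamma}$ and $z-\lambda_1=o(1)$,
$$\omega(z)-\omega_*=(1+o(1))\sqrt{z-\lambda_1}.\tag{13}$$

**Step 4. Inserting a Gaussian component.** Let $I$ consist of the $\lceil pn^{-1/3+2\delta}\rceil$ rows with the smallest $\|r_k\|_4$, and put $t=|I|/p$. Write $B_n=B'+B''$, where $B''$ is the sum over $I$. The parameters of $B''$ satisfy $\theta''\le t\theta_n$ and $\sigma''=t-\theta''\sim t$. With an independent $\Gamma''=\Gamma(\sigma'',\theta'')$, define
$$H_u=B'+\sqrt u\,B''+\sqrt{1-u}\,\Gamma'',\qquad 0\le u\le1.$$
These matrices are admissible, with the same $\sigma$ and $\theta$, and $H_1=B_n$.

**Lemma 4.4.** For $F_0\in C_c^\infty(\mathbb R^k)$, the expectations of $F_0\big(n^{2/3}(\lambda_j-\widehat E_n)_{j\le k}\big)$ for $H_0$ and for $H_1$ differ by $o(1)$.

**Step 5. Completion of the proof.** We use the following result, stated for a right edge.

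**Proposition 4.5** (Landon and Yau, 2017, Theorem 2.2, Lemma 2.3 and (3.21)). Let $A$ be a deterministic symmetric $N\times N$ matrix with $\|A\|\le N$. Let $\eta_*=N^{-\phi}$ with $0<\phi\le2/3$. Suppose that its Stieltjes transform $m_A$ satisfies (12) around $\lambda_1(A)$ for $0\le x\le1$ and $\eta_*\le\eta\le10$. Let $N^c\sqrt{\eta_*}\le t\le N^{-c}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A+\sqrt t\,W_N$, with $W_N$ a GOE matrix. Define $\xi>\lambda_1(A)$ by $tm_A'(\xi)=1$, and put
$$E_t=\xi-tm_A(\xi),\qquad \gamma_0=\big(-t^3m_A''(\xi)/2\big)^{-1/3}.$$

(a) $\gamma_0N^{2/3}(\mu_j-E_t)_{j\le k}\xrightarrow{d}(\mathfrak a_j)_{j\le k}$.

(b) The free convolution of the spectral measure of $A$ with the semicircle law of variance $t$ has right edge $E_t$. Its density at $E_t-x$ is $c_t\sqrt x\,(1+O(x/t^2))$ for $0\le x\le c't^2$, with $c_t\asymp1$. For every $\gamma>0$, with probability tending to one, each $\mu_j$ with $j\le c'N$ is within $N^{-2/3+\gamma}j^{-1/3}$ of the upper $j/N$-quantile of this law.

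On $\mathbf 1^\perp$ we have $H_0=A+\sqrt{t'}\,W_N$, where $A=B'+\Gamma(0,\theta'')$ is admissible and $t'=\sigma''N/n\sim t$. Condition on $A$. By Lemma 4.3, the hypotheses hold with $\eta_*=N^{-2/3+\delta}$, with probability tending to one. The eigenvalue $0$ belonging to $\mathbf 1$ has a negligible effect on (12) and (13).

Since $8^{2/3}=4$, part (b) gives
$$\tfrac13(4\mu_K-\mu_{8K})-E_t=O\big((K/n)^{4/3}t^{-2}+n^{-2/3+\gamma}K^{-1/3}\big)=o(n^{-2/3})$$
for $\gamma<\delta/3$.

It remains to show that $\gamma_0\to1$. Write $a_1=\lambda_1(A)$. By (13),
$$\big(m_A(a_1+t'^2w)-m_A(a_1+it'^2)\big)/t'\longrightarrow\sqrt w-\sqrt i,\qquad \operatorname{Im}w>0.$$
By (12), the derivatives of these functions are locally bounded on $\mathbb C\setminus(-\infty,0]$. Vitali's theorem extends the convergence to that domain. Hence $\xi=a_1+(\frac14+o(1))t'^2$ and $t'^3m_A''(\xi)\to-2$, so $\gamma_0\to1$.

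Part (a) now proves the theorem for $H_0$, and Lemma 4.4 transfers it to $B_n$. ∎

### 4.4. Proof of Lemma 4.1

The resolvent identity gives
$$g_{i\ell}:=\sum_{j\ne i}H_{ij}G_{j\ell}+\sigma mG_{i\ell}=\delta_{i\ell}-(V_i-\omega)G_{i\ell}.\tag{14}$$
Let $\Xi=n^{\min(\gamma,\epsilon)/100}$. Assume that $\max|G_{ij}|\prec\Xi$ for all admissible matrices and all $\eta\ge\eta'$, where $\eta'\ge n^{-1+\gamma}$. Then $n^{-1}\sum_j|G_{j\ell}|^2\prec\Psi_0^2:=\Xi/(n\eta)$. By the right side of (14), derivatives of $g=g_{i\ell}$ of order $s$ are $O_\prec(\Xi^{s+2})$.

Write $\widetilde{\mathbb E}|g|^{2L}=\mathbb E[g\chi F]$ with $F=g^{L-1}\bar g^L$, and apply (4) to the sum in (14). The functions involved are tame by Step 2. By (3), each pattern contributes $c_\pi$ times an average over the indices other than $i$.

Consider a term of order $s\ge2$ in which $a\le s$ factors of $F$ are differentiated. Its integrand under $\widetilde{\mathbb E}$ is
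$$\prec q^{1-s}\,\Xi^{1+s+2a}|g|^{2L-1-a}\le(\Xi^3q^{-1/3})^{a+1}|g|^{2L-1-a}.$$

At order $s=1$, a derivative of $\chi F$ leaves the factor $G_{j\ell}$, whose average modulus is $O_\prec(\Psi_0)$. A derivative of $G_{j\ell}$ gives $-G_{jk}G_{l\ell}$. This also gains a factor $\Psi_0$, unless $(k,l)=(j,i)$. That last term cancels $\sigma mG_{i\ell}$ up to $O_\prec(\Xi^2/n)$.

Young's inequality, with $L$ arbitrary, now yields
$$g_{i\ell}\prec\Xi^3q^{-1/3}+(\Xi^3\Psi_0)^{1/2}\le\Xi^{-1}.$$
By Lipschitz continuity this holds simultaneously in $z$.

Wherever $|\omega|\ge v_1$, (9) and (14) show that $M_i$ and $G_{i\ell}$ are bounded and that $m=-1/\omega+o(1)$. So $z=\omega+1/\omega+o(1)$, and $\omega$ is within $o(1)$ of one of the roots $z+s(z)$ and $-s(z)$.

At $\eta=10$ we have $|\omega|\ge10$, which selects the first root. That root always has modulus at least 1. The distance $|z^2-4|^{1/2}$ between the roots decreases as $\eta$ decreases. By continuity, $\omega=z+s(z)+o(1)$ and $\max|G_{ij}|\le C$ down to $\eta'$.

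Finally, $|\partial_\eta G_{ij}|\le\eta^{-1}\max_{a,b}|G_{ab}|$. Thus the assumed bound holds down to $\eta'/\Xi$. It is trivial for $\eta\ge1$, so finitely many iterations prove the estimates.

For a unit eigenvector $u$ with eigenvalue $\lambda$, we have $u_i^2\le\eta\operatorname{Im}G_{ii}(\lambda+i\eta)$. Taking $\eta=n^{-1+\gamma}$ gives the eigenvector bound. The spectral theorem then gives $\operatorname{Im}G_{ij}\prec\operatorname{Im}m$. ∎

### 4.5. Proof of Lemma 4.2

By Lemma 4.1, each of $G_{ab}$, $M_a$ and $\langle M\rangle^{-1}$ is $O_\prec(1)$ and has imaginary part $O_\prec(\rho)$. Products of these factors, and their entry derivatives, inherit both bounds. Also $n^{-1}\sum_b|G_{ab}|^2\prec\Psi^2$. Hence all entry derivatives of $m$ and of $\langle M\rangle^{-1}$ are $O_\prec(\Psi^2)$.

Call a factor $G_{ab}$ with two different formal indices a *link*. The following are $O_\prec(\Psi^2)$, and hence $\equiv0$:

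1. a monomial with at least two links, by Cauchy–Schwarz;
2. a monomial in which some index occurs in one link and nowhere else, since $G\mathbf 1=-\mathbf 1/z$;
3. the part of an average in which two different formal indices coincide.

Let $\mathcal M$ denote any combination of boundedly many monomials whose coefficients are real, bounded, deterministic and independent of $z$. Take a monomial $\operatorname{Av}[G_{i\ell}R]$, where $\ell$ may be the index $i$ itself. We claim that, with a new index $j$,
$$\operatorname{Av}[G_{i\ell}R]\equiv\operatorname{Av}[\delta_{i\ell}M_iR]-\theta\operatorname{Av}[M_iR\,G_{jj}G_{j\ell}]+q^{-1}\mathcal M.\tag{15}$$

By (14), $G_{i\ell}=M_i(\delta_{i\ell}-g_{i\ell})$. Apply (4) to
$$\mathbb E\Big[\chi F\operatorname{Im}\operatorname{Av}\sum_{j\ne i}H_{ij}\,M_iR\,G_{j\ell}\Big].$$
By (3), every resulting term is $c_\pi$ times an average over all indices.

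The cumulants, $F$ and $\chi$ are real. So terms in which $F$ is differentiated are $O_\prec(\rho|\nabla F|)$. Among the other terms, those with a derivative on $\chi$, $m$ or $\langle M\rangle^{-1}$ are $O_\prec(\Psi^2|F|)$. What remains are monomials produced by the rules
$$G_{ab}\mapsto-G_{ak}G_{lb},\qquad M_a\mapsto-\delta_{ak}\delta_{al}M_a^2.$$
The orders $s\ge2$ contribute $q^{-1}\mathcal M$. Orders with $q^{1-s}\le1/n$ are negligible, so $\mathcal M$ does not depend on $F$.

At order one, the cumulant is $\kappa(ij,kl)$. If $j\notin\{k,l\}$, item 2 applies. If $j\in\{k,l\}$ and the derivative falls on $M_iR$, item 1 or 3 applies. If it falls on $G_{j\ell}$, we obtain $-G_{jk}G_{l\ell}$, and there are four cases.

- If $k\ne j$, then $l=j$ and there are two links.
- If $k=j$ and $l\notin\{i,j\}$, item 2 applies to $l$.
- If $(k,l)=(j,i)$, then $c_\pi=\sigma+O(1/n)$, and the term cancels the contribution of $\sigma mG_{i\ell}$.
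- If $k=l=j$, then $c_\pi=-\theta+O(1/n)$, which gives the middle term of (15).

This proves (15).

Suppose now that $T$ has exactly one link. Write $T=\operatorname{Av}[d_iG_{i\ell}R']$, where $d_i$ collects the factors $M_i$ and $G_{ii}$, and $R'$ does not contain $i$. The monomial
$$T'=\langle Md\rangle\langle M\rangle^{-1}\operatorname{Av}[G_{i\ell}R']$$
is negligible by item 2. Apply (15) to $T$ and to $T'$. The first terms are negligible by item 3, and the middle terms are equal. Hence $T\equiv q^{-1}\mathcal M$.

If $T$ has no link, apply (15) to a factor $G_{ii}$. The middle term has one link, so $G_{ii}$ may be replaced by $M_i$ at the cost of $q^{-1}\mathcal M$. Repeat this for every such factor.

Thus every monomial is equivalent to a polynomial of the required kind plus $q^{-1}\mathcal M$. For $T=m$ that polynomial is $\langle M\rangle$. Iterating $\lceil2/\epsilon\rceil$ times leaves an error $O_\prec(1/n)$. ∎

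### 4.6. Proof of Lemma 4.3

Put $\zeta(\omega)=\omega-\sigma Q_m(\omega)$ and $U=z-\zeta(\omega(z))$. Then $U\equiv0$ by Lemma 4.2. By (9), w.o.p. $\zeta(\omega)=\omega+1/\omega+o(1)$ on $v_1\le|\omega|\le2\log n$.

**Step 1. The imaginary part of the equation.** Let
$$\Lambda=\big(|\zeta'(\omega)|^2+\rho^2\big)^{1/2},\qquad \nu=\sqrt{\Lambda/(n\eta)},$$
so that $(n\eta)^{-1}\le\nu\le1$ w.o.p. We claim that, on $\mathcal D$,
$$\operatorname{Im}U\prec\rho\nu.\tag{16}$$

Consider an entry derivative $\partial^s\operatorname{Im}U$ with $s\ge1$. The chain rule produces three kinds of terms.

- The term $\zeta'(\omega)\partial^s\omega$ is $O_\prec(\Lambda\Psi^2)$.
- Terms with two derivative factors of $\omega$, or with one such factor and a derivative in $V$, are $O_\prec(\Psi^4)$.
- Terms with derivatives in $V$ only have imaginary part $O_\prec(\rho/n)$.

All are $O_\prec(\Lambda\Psi^2)=O_\prec(\rho\nu^2)$. Moreover, $\partial^s\rho\prec\rho/(n\eta)$ and $\partial^s\Lambda\prec\Lambda/(n\eta)$. Thus $Y=\operatorname{Im}U/(\rho\nu)$ satisfies $\partial^sY\prec\nu(1+|Y|)$.

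Take $F=Y^{2L-1}/(\rho\nu)$. It is tame by (10), because $\Lambda\ge\rho\ge(n\eta)^{-1}$. We have
$$\Psi^2|F|+\rho|\nabla F|\prec(1+|Y|)^{2L-1}.$$
So (11) gives $\widetilde{\mathbb E}Y^{2L}\le n^\gamma\widetilde{\mathbb E}(1+|Y|)^{2L-1}+1$ for all $\gamma$ and $L$. Hence $Y\prec1$, which is (16). By Lipschitz continuity, (16) holds simultaneously on $\mathcal D$. The rest of the proof is deterministic.

**Step 2. Location of $\lambda_1$.** Lemma 4.1 gives $\lambda_1\ge2-o(1)$. Suppose $\lambda_1\ge2+c$, and take $z=\lambda_1+in^{-2/3}$. Then $\operatorname{Im}m\ge(n\eta)^{-1}$, so $\rho\asymp\operatorname{Im}\omega\gg\eta$. Also $\operatorname{Re}\omega\ge1+c'$, so $\operatorname{Im}\zeta(\omega)\ge c''\operatorname{Im}\omega$. This contradicts (16).

**Step 3. Recovering the real part.** The function $\zeta'$ has a simple real zero $\omega_*=1+o(1)$. On a small fixed disc around 1, write
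$$\zeta(\omega)=\zeta(\omega_*)+\psi(\omega)^2,\qquad \psi(\omega)=(\omega-1)/\sqrt\omega+o(1),$$
with $\psi$ analytic and real on the real axis. For $z$ near 2, put $y(z)=\psi(\omega(z))$. Then
$$\operatorname{Im}y\asymp\operatorname{Im}\omega,\qquad \Lambda\asymp|y|+(n\eta)^{-1},\qquad \operatorname{Im}U=\operatorname{Im}(z-y^2).$$

Let $\eta_*=n^{-2/3+a}$ with $a>0$ small. For $\eta\ge\eta_*/10$ we have $(n\eta)^{-1}\le Cn^{-3a/2}\sqrt\eta$. So (16) gives $|\eta-\operatorname{Im}y^2|\le n^{-a/2}(|y|^2+\eta)$. Consequently,
$$\eta\le2|y|^2,\qquad |\operatorname{Im}(z-y^2)|\le3n^{-a/2}|y|^2.$$

The function $y$ maps the disc of radius $\eta/2$ around $z$ into the upper half-plane. By the Schwarz lemma, $|y|\le C|y(z)|$ on the disc of radius $\eta/4$. The gradient estimate for the harmonic function $\operatorname{Im}(z-y^2)$ now gives
$$|(z-y^2)'|\le Cn^{-a/2}|y|^2/\eta.$$

Let $z_0=\lambda_1+i\eta_*$. Take $z$ with $|z-\lambda_1|\le c$ and $\eta\ge\eta_*/4$. Join $z_0$ to $z$ by moving vertically to height $|z-\lambda_1|$, then horizontally, then down. Along this path $\int|dz|/\eta\le C\log n$. Gronwall's inequality yields
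$$y(z)^2-y(z_0)^2=z-z_0+o\big(|y(z_0)|^2+|z-\lambda_1|\big).\tag{17}$$

**Step 4. The constant of integration.** We show that $|y(z_0)|^2\le Cn^{3a}\eta_*$.

Suppose first that $|\operatorname{Re}y|\ge\operatorname{Im}y$ at $z_0$. At this point $\rho\asymp\operatorname{Im}y\ge c/(n\eta_*)$ and $\nu\le Cn^{-3a/4}|y|$. So (16) gives $|y|\operatorname{Im}y\le C\eta_*$. Hence $|y|\le Cn\eta_*^2$, as required.

Suppose instead that $|\operatorname{Re}y|\le\operatorname{Im}y$ and $|y|^2\ge n^a\eta_*$ at $z_0$. Put
$$z_1=\lambda_1+\eta_*+i\eta_*,\qquad z_2=\lambda_1+\eta_*+i\eta_*/4.$$
By (17), both $y(z_1)$ and $y(z_2)$ equal $(1+o(1))y(z_0)$. Thus $\operatorname{Im}\omega(z_2)=(1+o(1))\operatorname{Im}\omega(z_1)$. But no eigenvalue exceeds $\lambda_1$, so comparing Poisson kernels gives $\operatorname{Im}\omega(z_2)\le\frac12\operatorname{Im}\omega(z_1)$. This is a contradiction.

**Step 5. Conclusion.** Choose $a<\gamma/4$. By (17) and Step 4,
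$$y(z)=(1+o(1))\sqrt{z-\lambda_1}\qquad\text{for }|z-\lambda_1|\le c,\ \ \eta\ge n^{-2/3+\gamma}.$$
The sign is fixed by $\operatorname{Im}y>0$ and continuity. This proves (13), and the first half of (12) near $\lambda_1$. Away from $\lambda_1$, that half follows from Lemma 4.1.

For the second half, put $b=\max(x,\eta)$. Every eigenvalue $\lambda$ satisfies $|\lambda-\lambda_1-x-i\eta|\asymp|\lambda-\lambda_1-ib|$. Hence
$$\operatorname{Im}m(\lambda_1+x+i\eta)\asymp(\eta/b)\operatorname{Im}m(\lambda_1+ib)\asymp\eta/\sqrt b.\qquad∎$$

### 4.7. Proof of Lemma 4.4

Let $H=H_u$ and $\mathcal J=\{1,\dots,k,K,8K\}$. We use the scales
$$\eta_0=n^{-2/3-\delta},\qquad \eta_1=n^{-2/3-\delta/4},\qquad \eta_2=n^{-2/3+\delta},\qquad \varrho=n^{-1/3+3\delta}.$$

**Step 1. Bounds near the edge.** The following hold w.o.p. By (12), for $x\ge n^{-2/3+\delta/2}$, at most $Cnx^{3/2}$ eigenvalues lie within $x$ of $\lambda_1$. Hence those farther than $C_1x$ contribute at most $C\sqrt{x/C_1}$ to $\operatorname{Im}m(\lambda_1+ix)$. For a large constant $C_1$, the lower bound in (12) then forces at least $cnx^{3/2}$ eigenvalues within $C_1x$ of $\lambda_1$. Taking $x=n^{-2/3+3\delta/4}$ gives $\lambda_1-\lambda_{8K}\le\eta_2/2$.

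The function $\eta\operatorname{Im}m$ increases in $\eta$, and $|\partial_\eta m|\le\operatorname{Im}m/\eta$. Starting from (13) at height $\eta_2$, we obtain
$$|\omega-\omega_*|+\rho+\Psi\le C\eta_2^{3/2}/\eta_0\le\varrho\qquad\text{for }|E-\lambda_1|\le\eta_2,\ \ \eta\in\{\eta_0,2\eta_0\}.\tag{18}$$

**Step 2. Smoothed eigenvalues.** Let $\varphi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-\frac23]$ and to 1 on $[-\frac13,\infty)$. Define
$$f(x)=\int_{-\infty}^x\frac{6\,dw}{\pi(w^2+1)(w^2+4)},\qquad X(E)=\operatorname{tr}f\Big(\frac{H-E}{\eta_0}\Big),\qquad \tilde\lambda_j=1+\int_1^3\varphi(X(E)-j)\,dE.$$
The function $f$ increases from 0 to 1, with tails $O(|x|^{-3})$. By the counting bound in Step 1, for $j\in\mathcal J$,
$$X(\lambda_j+\eta_1)\le j-1+o(1),\qquad X(\lambda_j-\eta_1)\ge j-o(1).$$
Indeed, the errors are $O(n\eta_2^{3/2}(\eta_0/\eta_1)^3)=O(n^{-3\delta/4})$. Since $X$ is decreasing, $|\tilde\lambda_j-\lambda_j|\le\eta_1$. Also, all derivatives of $\varphi$ vanish at $X(E)-j$ unless $|E-\lambda_j|\le\eta_1$.

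We may therefore replace the observable in the lemma by $\mathcal F=F(n^{2/3}\tilde\lambda_j:j\in\mathcal J)$. Here $F$ has bounded derivatives and is invariant under a common translation of its arguments. Its partial derivatives thus satisfy
$$\textstyle\sum_{j\in\mathcal J}F_j=0.\tag{19}$$

For a function $U(z)$, write $[U]_E=\pi^{-1}\{2\operatorname{Im}U(E+i\eta_0)-\operatorname{Im}U(E+2i\eta_0)\}$. Partial fractions give
$$\partial_{ab}X(E)=[G_{ab}]_E,\qquad [\omega]_E=\sigma[m]_E=-\sigma X'(E)/n.\tag{20}$$
By (18), every entry derivative of $X(E)$ is $O_\prec(\varrho)$ when $|E-\lambda_j|\le\eta_1$. Since $n^{2/3}\eta_1\le1$, every entry derivative of $n^{2/3}\tilde\lambda_j$ is also $O_\prec(\varrho)$, and
$$\partial^s\mathcal F=\sum_{j\in\mathcal J}n^{2/3}\int_1^3F_j\,\varphi'(X(E)-j)\,\partial^sX(E)\,dE+O_\prec(\varrho^2).\tag{21}$$
The same calculation with (10) shows that $\mathcal F$, its entry derivatives, and $F_j\varphi'(X(E)-j)$ are tame.

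**Step 3. Cancellation of the shift.** We have
$$\frac d{du}\mathbb E[\chi\mathcal F]=\frac12\sum_{a,b}\mathbb E\Big[\Big(\frac{B''_{ab}}{\sqrt u}-\frac{\Gamma''_{ab}}{\sqrt{1-u}}\Big)\partial_{ab}(\chi\mathcal F)\Big].$$
Apply (4). By the table in Section 4.1, the second-order coefficients $c_\pi$ of $B''$ and $\Gamma''$ agree up to $O(t/n)$. By (3), the higher ones are $O(t/q)$. Up to a negligible remainder, the derivative is therefore a bounded sum of terms
$$O(nt/q)\cdot\mathbb E\operatorname{Av}_\pi\partial^s(\chi\mathcal F),$$
where $\operatorname{Av}_\pi$ averages over index tuples with pattern $\pi$. We show that each such expectation is at most $n^{o(1)}\varrho^2$ in modulus.

Terms in which $\chi$ is differentiated are $O_\prec(1/n)$. For the others we use (21). By (20),
$$\operatorname{Av}_\pi\partial^sX(E)=[T]_E+O_\prec(1/n),$$
where $T$ is a real combination of monomials. For each fixed $E$, apply Lemma 4.2 with the test function $F_j\varphi'(X(E)-j)$. By (11) and (18), replacing $T$ by $Q_T$ costs at most
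$$n^{o(1)}\varrho^2\,\widetilde{\mathbb E}\,\mathbf 1\{|E-\lambda_j|\le\eta_1\}+n^{-D}.$$
After integration against $n^{2/3}dE$, this is at most $n^{o(1)}\varrho^2$.

The function $Q_T$ is real on the real axis. Taylor expansion at $\omega_*$, with (18) and (20), gives for $|E-\lambda_j|\le\eta_1$
$$[Q_T(\omega)]_E=-\sigma Q_T'(\omega_*)X'(E)/n+O_\prec(\varrho^2).$$
The random coefficient $Q_T'(\omega_*)$ depends on neither $E$ nor $j$. Moreover, $-\int_1^3\varphi'(X(E)-j)X'(E)\,dE=1$. So the remaining contribution to (21) is
$$n^{-1/3}\sigma Q_T'(\omega_*)\sum_{j\in\mathcal J}F_j,$$
which vanishes by (19). Uniformly in $u$, we conclude that
$$\Big|\frac d{du}\mathbb E[\chi\mathcal F]\Big|\le n^{o(1)}\,\frac{nt\varrho^2}{q}=n^{8\delta-\epsilon/2+o(1)}\to0 .$$
Since $\mathbb E\chi\to1$ at both endpoints, the lemma follows. ∎

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

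Bao, Z., Pan, G. and Zhou, W. (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. *Electron. J. Probab.* 17.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.

Campbell, A., Luh, K. and O'Rourke, S. (2026). Universality for the extreme eigenvalues of Laplacian random matrices. arXiv:2610.09076.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Fu, Y.-X. (1995). Statistical properties of segregating sites. *Theor. Popul. Biol.* 48.

He, Y. and Knowles, A. (2021). Fluctuations of extreme eigenvalues of sparse Erdős–Rényi graphs. *Probab. Theory Related Fields* 180.

He, Y., Knowles, A. and Rosenthal, R. (2018). Isotropic self-consistent equations for mean-field random matrices. *Probab. Theory Related Fields* 171.

Huang, J., Landon, B. and Yau, H.-T. (2020). Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs. *Ann. Probab.* 48.

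Huang, J. and Yau, H.-T. (2022). Edge universality of sparse random matrices. arXiv:2206.06580.

Jiang, Q., Zhu, J. and Li, Z. (2025). On eigenvalues of a renormalized sample correlation matrix. arXiv:2505.08210.

Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā* 66.

Johansson, K. (2007). From Gumbel to Tracy–Widom. *Probab. Theory Related Fields* 138.

Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37.

Landon, B., Lopatto, P. and Marcinek, J. (2020). Comparison theorem for some extremal eigenvalue statistics. *Ann. Probab.* 48.

Landon, B. and Yau, H.-T. (2017). Edge statistics of Dyson Brownian motion. arXiv:1712.03881.

Lee, J. O. and Schnelli, K. (2015). Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27.

Lee, J. O. and Schnelli, K. (2018). Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Related Fields* 171.

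Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. *Econometrica* 77.

Patterson, N., Price, A. L. and Reich, D. (2006). Population structure and eigenanalysis. *PLoS Genet.* 2, e190.

Pillai, N. S. and Yin, J. (2012). Edge universality of correlation matrices. *Ann. Statist.* 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
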